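# A Short Convergence Proof for the Mukai–Polak Second Order Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main theorem of Mukai and Polak: for any twice continuously differentiable function on $\mathbb{R}^n$, their algorithm can stop or accumulate only at points where the gradient vanishes and the Hessian is positive semidefinite. The proof tests one step size along one limiting direction, and it needs no uniform estimates. Their rate of convergence theorem, which concerns strong local minima whose Hessian determinant exceeds the algorithm's threshold, is also proved directly.

## Introduction

A difficulty in the analysis of any line search of Armijo type [1] is that the step sizes might shrink to zero near a point which is not a solution. For their second order method, Mukai and Polak [8] exclude this by means of a continuity result for an optimal value function, followed by five lemmas. These bound the slope, the curvature, the initial step, the quadratic model and the accepted step, uniformly over a ball and over all directions available in it.

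Later work on related methods offers two other routes. The first is the textbook argument [2, Section 1.2], versions of which are applied to negative curvature searches by McCormick [6] and by Gould, Lucidi, Roma and Toint [5]. It treats vanishing step sizes separately, by expanding the function at the last rejected trial step of each iteration. The second derives explicit decrease estimates from a Lipschitz constant for the Hessian, as in Curtis and Robinson [3], Goldfarb, Mu, Wright and Zhou [4], and Royer and Wright [11]. The theorem in [8] assumes no such constant.

The proof in this paper passes to a limit of points and directions first, and chooses a step size afterwards. At a limit point which is not a solution, some step size passes the tests of the algorithm strictly. Once that step size is held fixed, the tests compare continuous functions, so it also passes them along the subsequence. Taylor's formula is used once, on a fixed line, and no rejected step is ever examined.

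The ingredients are classical, and the contribution is their arrangement. Taking limits of points and directions together is the idea behind Zangwill's closed maps [12]. Obtaining a contradiction from one locally acceptable step size is the plan of Polak [10] and of [8], which also uses the monotonicity of the quadratic model. Lemma 2 below is a strict form of a one-dimensional observation found in Moré and Sorensen [7], and Section 4 uses the standard estimate for Newton's method [9]. Everything needed is proved here.

It is shown that, for twice continuously differentiable functions, (i) the algorithm is well defined and all its accumulation points satisfy the second order necessary conditions, and (ii) if one of them is a strong local minimum whose Hessian determinant exceeds the algorithm's threshold, then the whole sequence converges to it superlinearly, and quadratically if the Hessian is Lipschitz at that point. These statements contain Theorems 1 and 2 of [8].

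## 2. Preliminaries

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. Neither $f$ nor its level sets need be bounded. Vectors carry the Euclidean norm and matrices the induced norm, and $B(x,r)$ is the closed ball of radius $r$ about $x$. For a symmetric matrix, $A\ge 0$ means positive semidefinite and $A>0$ means positive definite.

**Definition 1:** The set of *desirable* points is

$$\Delta=\{x\in\mathbb{R}^n \mid g(x)=0,\ H(x)\ge 0\}. \qquad\square$$

Let $K=B(0,1)$. The cube $[-1,1]^n$, which [8] allows as an alternative, may be used instead with no change in what follows. Define

$$\mathcal{E}(x)=\{e\in K \mid \langle g(x),e\rangle\le 0,\ \ \langle e,H(x)e\rangle\le\langle v,H(x)v\rangle\ \text{ for all } v\in K\}. \tag{1}$$

This set is not empty: the quadratic form has a minimizer $e$ on $K$, and at least one of $e$, $-e$ belongs to $\mathcal{E}(x)$.

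The quadratic model of $f(x+\lambda h)-f(x)$ and its derivative in $\lambda$ are

$$\theta(x,h,\lambda)=\lambda\langle g(x),h\rangle+\tfrac12\lambda^2\langle h,H(x)h\rangle, \tag{2}$$

$$\theta'(x,h,\lambda)=\langle g(x),h\rangle+\lambda\langle h,H(x)h\rangle. \tag{3}$$

## 3. The Algorithm: Statement and Convergence

The method of [8] can be written as follows.

**Algorithm**

**Data:** $\alpha,\beta\in(0,1)$, $\varepsilon_0>0$, $x_0\in\mathbb{R}^n$. Initially $i=0$.

**Step 1:** Stop if $x_i\in\Delta$.

**Step 2:** If $H(x_i)\ge0$ and $\det H(x_i)\ge\varepsilon_0$, take the Newton direction $h_i=-H(x_i)^{-1}g(x_i)$. Otherwise take $h_i=-g(x_i)+e_i$, with any $e_i\in\mathcal{E}(x_i)$.

**Step 3:** Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ which passes both of the tests

$$\theta'(x_i,h_i,\lambda)\le 0, \tag{4}$$

$$f(x_i+\lambda h_i)-f(x_i)\le\alpha\,\theta(x_i,h_i,\lambda). \tag{5}$$

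**Step 4:** Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one and return to Step 1. $\square$

**Comment:** These are exactly the iterates of [8]. Steps 1 and 2 collect Steps 1–6 there, where the test $\phi(x_i)<0$ means $H(x_i)\not\ge0$. To compare the step sizes, put $a=\langle g(x_i),h_i\rangle$ and $b=\langle h_i,H(x_i)h_i\rangle$. Both kinds of direction give $a\le0$, and the Newton direction gives $b=-a$.

In [8], backtracking on (5) starts from $1$ if the direction is Newton's or if $b\le0$. In these cases (4) holds for all $\lambda\in[0,1]$. Otherwise backtracking starts from the largest $\beta^k\le -a/b$ with $k\ge0$, and (4) reads $\lambda\le-a/b$. In every case, therefore, the candidates in [8] are precisely the powers of $\beta$ which satisfy (4).

**Lemma 1:** Suppose that $y_j\to x\notin\Delta$, and let $d_j$ be any direction which Step 2 can produce at $y_j$. Then a subsequence of $\{d_j\}$ converges to a vector $h$ such that

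$$\langle g(x),h\rangle<0,\qquad\text{or}\qquad \langle g(x),h\rangle=0\ \text{ and }\ \langle h,H(x)h\rangle<0. \tag{6}$$

**Proof:** After passing to a subsequence, all the $d_j$ are of the same kind.

*Case (i): They are Newton directions.* In the limit, $H(x)\ge0$ and $\det H(x)\ge\varepsilon_0$, so $H(x)>0$. Since $x\notin\Delta$, it follows that $g(x)\ne0$. Hence $d_j\to h=-H(x)^{-1}g(x)$, and $\langle g(x),h\rangle<0$.

*Case (ii): $d_j=-g(y_j)+e_j$ with $e_j\in\mathcal{E}(y_j)$.* Since $K$ is compact, we may assume that $e_j\to e\in K$. The inequalities in (1) pass to the limit, so $e\in\mathcal{E}(x)$. Thus $d_j\to h=-g(x)+e$ and $\langle g(x),h\rangle\le-\|g(x)\|^2$, which gives (6) if $g(x)\ne0$. If $g(x)=0$, then $H(x)\not\ge0$, and $h=e$ minimizes $\langle v,H(x)v\rangle$ over $K$. This minimum is negative, so (6) holds again. $\square$

**Lemma 2:** If $(x,h)$ satisfies (6), then for all sufficiently small $\lambda>0$,

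$$\theta'(x,h,\lambda)<0,\qquad \theta(x,h,\lambda)<0,\qquad f(x+\lambda h)-f(x)-\alpha\,\theta(x,h,\lambda)<0. \tag{7}$$

**Proof:** Put $a=\langle g(x),h\rangle$ and $b=\langle h,H(x)h\rangle$. By (2), (3) and Taylor's formula, the three left hand sides are

$$a+b\lambda,\qquad a\lambda+\tfrac12b\lambda^2,\qquad (1-\alpha)\left(a\lambda+\tfrac12b\lambda^2\right)+o(\lambda^2).$$

By (6), the first nonzero coefficient in each of them is negative. $\square$

**Theorem 1:** Let $f$ be twice continuously differentiable. Then the Algorithm is well defined. If it stops, its last point lies in $\Delta$. If it does not stop, every accumulation point of $\{x_i\}$ lies in $\Delta$.

**Proof:** By Step 1, stopping occurs only in $\Delta$. If $x_i\notin\Delta$, then Lemma 1, applied to constant sequences, shows that $(x_i,h_i)$ satisfies (6). Hence $\lambda_i$ exists, by Lemma 2.

The affine function $\theta'(x_i,h_i,\cdot)$ is nonpositive at $0$ by (6), and at $\lambda_i$ by (4). So $\theta(x_i,h_i,\cdot)$ is nonincreasing on $[0,\lambda_i]$, and (5) gives

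$$f(x_{i+1})-f(x_i)\le\alpha\,\theta(x_i,h_i,\lambda)\qquad\text{for all }\lambda\in[0,\lambda_i]. \tag{8}$$

The choice $\lambda=0$ shows that $\{f(x_i)\}$ is nonincreasing.

Suppose that $x^*\notin\Delta$ is an accumulation point. By monotonicity, $f(x_i)\to f(x^*)$, so the left hand side of (8) tends to $0$. By Lemma 1, along some subsequence, $(x_i,h_i)$ converges to a pair $(x^*,h^*)$ satisfying (6). By Lemma 2, we can fix one power $\lambda^*=\beta^k$, $k\ge0$, for which (7) holds at $(x^*,h^*)$.

With $\lambda^*$ fixed, the left hand sides in (7) are continuous in $(x,h)$. Hence $\lambda^*$ passes (4) and (5) for all large $i$ in the subsequence, and for these $i$ Step 3 gives $\lambda_i\ge\lambda^*$. Putting $\lambda=\lambda^*$ in (8) and taking the limit along the subsequence, we obtain

$$0\le\alpha\,\theta(x^*,h^*,\lambda^*)<0,$$

a contradiction. $\square$

**Comment:** Adapted to this algorithm, the rejected step argument would also need the information in Lemmas 1 and 2. It would then have to consider three possibilities: the steps stay away from zero, or they tend to zero with $\lambda_i/\beta$ violating (4), or they tend to zero with $\lambda_i/\beta$ violating (5). The last of these requires a second Taylor expansion, with a remainder controlled as the point, the direction and the step all vary. The last paragraph of the proof replaces all three.

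## 4. Rate of Convergence

Let $x^*$ be a *strong local minimum point*, that is, $g(x^*)=0$ and $H(x^*)>0$. Write

$$r_i=\|x_i-x^*\|,\qquad \omega(r)=\max\{\|H(y)-H(z)\| \mid y,z\in B(x^*,r)\}.$$

The function $\omega$ is nondecreasing, and $\omega(r)\to0$ as $r\to0$. A single bound on $\omega$ yields both the contraction of the Newton step and its acceptance, so the Kantorovich theorem, invoked in [8], is not needed.

**Lemma 3:** Suppose that $\det H(x^*)>\varepsilon_0$. Then there exist $m,\rho>0$ such that every step taken from an $x_i\in B(x^*,\rho)$ is a Newton step with $\lambda_i=1$, and

$$r_{i+1}\le\frac{\omega(r_i)}{m}\,r_i\le(1-\alpha)\,r_i. \tag{9}$$

**Proof:** Let $m$ be half the smallest eigenvalue of $H(x^*)$. Choose $\rho>0$ so that $H(x)-mI\ge0$ and $\det H(x)\ge\varepsilon_0$ on $B(x^*,\rho)$, and so that

$$\omega(\rho)\le(1-\alpha)m. \tag{10}$$

At any $x_i$ in this ball, Step 2 selects the Newton direction. Since $g(x^*)=0$,

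$$H(x_i)(x_i+h_i-x^*)=\int_0^1\big[H(x_i)-H(x^*+t(x_i-x^*))\big](x_i-x^*)\,dt,$$

and therefore

$$\|x_i+h_i-x^*\|\le\frac{\omega(r_i)}{m}\,r_i\le(1-\alpha)\,r_i. \tag{11}$$

It remains to show that $\lambda_i=1$. For the Newton direction,

$$\theta'(x_i,h_i,1)=0,\qquad \theta(x_i,h_i,1)=-\tfrac12\langle h_i,H(x_i)h_i\rangle\le-\tfrac12m\|h_i\|^2.$$

By (11), the segment from $x_i$ to $x_i+h_i$ lies in $B(x^*,\rho)$. Taylor's formula and (10) now give

$$\begin{aligned} f(x_i+h_i)-f(x_i)-\alpha\,\theta(x_i,h_i,1)&\le(1-\alpha)\,\theta(x_i,h_i,1)+\tfrac12\omega(\rho)\|h_i\|^2\\ &\le\tfrac12\big[\omega(\rho)-(1-\alpha)m\big]\|h_i\|^2\le0. \end{aligned}$$

So $\lambda=1$ passes (4) and (5), and (11) becomes (9). $\square$

**Theorem 2:** Let $f$ be twice continuously differentiable. Suppose that an infinite sequence $\{x_i\}$ produced by the Algorithm accumulates at a strong local minimum point $x^*$ with $\det H(x^*)>\varepsilon_0$. Then $x_i\to x^*$, and

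$$\frac{\|x_{i+1}-x^*\|}{\|x_i-x^*\|}\to0. \tag{12}$$

If, in addition, $\|H(x)-H(x^*)\|\le L\|x-x^*\|$ for some $L>0$ and all $x$ near $x^*$, then there is an $M\in(0,\infty)$ such that

$$\|x_{i+1}-x^*\|\le M\|x_i-x^*\|^2\qquad\text{for all large } i. \tag{13}$$

**Proof:** Some iterate lies in the ball $B(x^*,\rho)$ of Lemma 3. By (9), all later iterates stay there and $r_i\to0$. Also $r_i>0$, because the Algorithm would stop at $x^*$. Hence $r_{i+1}/r_i\le\omega(r_i)/m\to0$, which is (12). Under the Lipschitz condition, $\omega(r)\le2Lr$ for small $r$, and (9) gives (13) with $M=2L/m$. $\square$

**Comment:** Theorem 2 of [8] assumes that, for some $\gamma>1$, $|\det H|>\gamma\varepsilon_0$ at every strong local minimum point in $\{x\mid f(x)\le f(x_0)\}$. By (8), all accumulation points lie in this set. So either none of them is a strong local minimum point, or the theorem above applies. This is the alternative asserted in [8].
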